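\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Large gaps for tensor products]{Large gaps in the spectrum of a tensor product of random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the probability that the tensor product of a fixed number $d\geq2$ of independent random unitary matrices, of sizes comparable to $n$, has no eigenvalue in a given arc occupying a fraction $\ell$ of the circle. For $\ell$ bounded away from $1$ we find its logarithmic asymptotics outside the critical scales $\ell\asymp n^{1-d}$ and $\ell\asymp 1/n$. The answer is Poissonian below the first scale, does not depend on $\ell$ between the two, and is governed by periodic configurations above the second. For equal sizes and fixed $\ell$ there are infinitely many first order phase transitions, and away from them a spectrum conditioned to have one gap develops $k(\ell)$ equally spaced gaps. For $1/n\ll\ell\ll1$ we also treat two factors one of which has fixed size.
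\end{abstract}

\maketitle

\section{Introduction}

A quantum system made of chaotic parts which do not interact is commonly modelled by a tensor product $U_1\otimes\dots\otimes U_d$ of independent Haar distributed unitary matrices. The eigenvalues of each factor repel, but those of the product locally do not: for two large factors they converge to the Poisson process \cite{TSKZZ,T}. An arc containing on average $s$ eigenvalues, with $s$ fixed, is therefore empty with probability close to $e^{-s}$. Here we ask how far into the tail this law persists, and what the spectrum looks like when it is forced to have a much longer gap. It turns out that the cheapest way to open a long gap is for all the factors to crystallize with a common period.

The rest of this section fixes the notation and states the results. Section 2 contains the proofs, and Section 3 lists the cases which remain open.

\subsection{Background and notation}

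We identify $\T=\R/\Z$ with the unit circle through $\e(x)=e^{2\pi ix}$ and write $|E|$ for the Lebesgue measure of $E\subset\T$. Let $U_1,\dots,U_d$ be independent Haar unitary matrices of sizes $n_1,\dots,n_d$, with sets of eigenphases $X_1,\dots,X_d\subset\T$. The eigenphases of the tensor product form the sumset $X=X_1+\dots+X_d$. For $0<\ell<1$ put
\[ G_\ell=\{X\cap(0,\ell)=\varnothing\},\qquad H(\ell)=-\log\PP(G_\ell),\qquad s=n_1\cdots n_d\,\ell .\]
Thus $s$ is the expected number of eigenphases in $(0,\ell)$.

For $0<a<1$ and an integer $k\geq1$ let
\[ \varphi(a)=-\log\sin\frac{\pi a}{2},\qquad E_{k,a}=\{x\in\T:\ kx\in[0,a] \bmod 1\}.\]
The function $\varphi$ is decreasing and strictly convex, and we set $\varphi(0)=\infty$. The set $E_{k,a}$ consists of $k$ equally spaced arcs of total length $a$. Its equilibrium measure $\nu_{k,a}$ has density $\rho_a(kx \bmod 1)$, where
\[ \rho_a(x)=\frac{\cos\pi(x-a/2)}{\sqrt{\sin(\pi x)\sin\pi(a-x)}}\,\1_{(0,a)}(x).\]
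Finally, define
\begin{equation}\label{eq:J}
J(\ell)=\min\Big\{\frac1k\sum_{i=1}^d n_i^2\varphi(a_i):\ k\in\{1,2,\dots\},\ a_i>0,\ \sum_{i=1}^d a_i=1-k\ell\Big\}.
\end{equation}

\subsection{Results}

Tkocz, Smaczy\'nski, Ku\'s, Zeitouni and \.Zyczkowski \cite{TSKZZ} proved the Poisson limit for two factors of equal size. Tkocz \cite{T} extended it to any two growing sizes, sketched the case of three factors, and showed that a factor of fixed size $m$ leads instead to a superposition of $m$ sine processes. These results concern bounded $s$. Extreme spacings were studied numerically in \cite{STKZ}. Large gap asymptotics are classical for a single matrix \cite{W,DIKZ}, but we know of none for tensor products.

\begin{thm}\label{thm:main}
Fix $d\geq2$ and $\gamma,\ell_0\in(0,1)$. Let $n=\max_i n_i\to\infty$ with $\min_i n_i\geq\gamma n$, and let $\ell\in(0,\ell_0]$ depend on $n$.
\begin{enumerate}[(a)]
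\item If $n^{d-1}\ell\to0$, then $H(\ell)\sim s$.
\item If $n^{d-1}\ell\to\infty$ and $n\ell\to0$ (so that $d\geq3$), then
\[ H(\ell)\sim\sum_{i=1}^d n_i\log\frac{n_1+\dots+n_d}{n_i}.\]
\item If $n\ell\to\infty$, then $J(\ell)\asymp n^2\ell$ and
\[ H(\ell)=J(\ell)+O\big(\ell^{-1}\log(n\ell)\big)\sim J(\ell).\]
\end{enumerate}
\end{thm}

When all the sizes equal $n$, convexity reduces \eqref{eq:J} to
\begin{equation}\label{eq:Jeq}
\frac{J(\ell)}{n^2}=\min_{1\leq k<1/\ell}\frac{\psi(k\ell)}{k},\qquad \psi(t)=-d\log\sin\frac{\pi(1-t)}{2d}.
\end{equation}
The minimizing $k$ can be seen in the spectrum.

\begin{thm}\label{thm:crystal}
Fix $d\geq2$ and let $n_1=\dots=n_d=n$. There are numbers $1=\lambda_0>\lambda_1>\dots$ tending to $0$, depending only on $d$, such that for every $k\geq1$ the following holds.
\begin{enumerate}[(a)]
\item For $\ell\in(\lambda_k,\lambda_{k-1})$ the minimum in \eqref{eq:Jeq} is attained only at $k$. The function \eqref{eq:Jeq} is not differentiable at $\lambda_k$.
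\item Fix $\ell\in(\lambda_k,\lambda_{k-1})$, condition on $G_\ell$, and let $n\to\infty$. Then, in probability, $X$ converges in the Hausdorff metric to
\[ \Gamma=\T\setminus\bigcup_{j=0}^{k-1}\Big(\frac jk,\frac jk+\ell\Big),\]
and its empirical measure converges weakly to $\delta_\ell*\nu_{k,a}^{*d}$, where $a=(1-k\ell)/d$.
\end{enumerate}
\end{thm}

The last result concerns the other regime of \cite{T}.

\begin{thm}\label{thm:fixed}
Let $d=2$, let $n_1=m$ be fixed, and let $n_2=n\to\infty$. If $\ell\to0$ and $t=n\ell\to\infty$, then
\[ H(\ell)\sim\min\sum_{j=1}^k\Big(\frac{\pi^2t^2}{8}+(r_j^2-1)\log n\Big),\]
the minimum being over all $k$ and all positive integers $r_1,\dots,r_k$ with sum $m$.
\end{thm}

\begin{remark}[Examples]
Take two $n\times n$ factors. Then $H\sim s$ for $s\ll n$, whereas $H\sim\kappa s$ for $n\ll s\ll n^2$, with $\kappa=\min_t\psi(t)/t\approx3.84$. The tail is exponential twice, with different exponents. Numerically $\lambda_1\approx0.344$ and $\lambda_2\approx0.204$. A given quarter of the circle is thus empty with probability $(\sin\frac\pi8)^{n^2}n^{O(1)}$, and when it is, the opposite quarter is asymptotically empty as well. For three $n\times n$ factors the probability stays at $27^{-n+o(n)}$ in the whole range $n\ll s\ll n^2$, far above the Poisson value.
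\end{remark}

\begin{remark}[Where the periodicity comes from]\label{rem:heur}
If $X_i\subset E_{k,a_i}$ for all $i$ and $\sum a_i=1-k\ell$, then $X\subset E_{k,1-k\ell}$, which has $k$ gaps of length $\ell$. A large $k$ is attractive because the eigenvalues need to move only by $1/k$, but it leaves less room for the sets $E_{k,a_i}$. Parts (b) and (c) of Theorem \ref{thm:main} say that no other strategy does better.
\end{remark}

\begin{remark}[Range of the sine superposition]
The superposition of $m$ sine processes corresponds to $r_1=\dots=r_m=1$ in Theorem \ref{thm:fixed}. For $m\geq2$ this choice is optimal exactly when $t^2\leq 24\pi^{-2}\log n$. For longer gaps it is cheaper to merge eigenvalues of the small factor into clusters of sizes $r_j$.
\end{remark}

\section{Proofs}

We first collect some facts about the set $\Xi_m$ of eigenphases of one $m\times m$ Haar unitary matrix. It is determinantal with kernel $K_m(x,y)=\sum_{j=0}^{m-1}\e(j(x-y))$, the projection onto $\mathcal P_m=\mathrm{span}\{\e(jx):0\leq j<m\}$. Its points, listed in random order, have density
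\begin{equation}\label{eq:dens}
\frac1{m!}\det[K_m(x_a,x_b)]_{a,b=1}^m=\frac1{m!}\prod_{a<b}|\e(x_a)-\e(x_b)|^2\leq\frac{m^m}{m!}\leq e^m,
\end{equation}
by Hadamard's inequality. Let $T_m(w)=[\hat w(a-b)]_{a,b=1}^{m}$ be the matrix of the quadratic form $\int|p|^2w$ on $\mathcal P_m$. Its trace is $m\int w$, and Heine's identity reads $\E\prod_{x\in\Xi_m}w(x)=\det T_m(w)$. In particular
\[ D_m(E):=\PP(\Xi_m\subset E)=\det T_m(\1_E).\]

The Fourier coefficients of $\1_{E_{k,a}}$ vanish off $k\Z$. Sorting the indices by their residues mod $k$ gives
\begin{equation}\label{eq:rains}
D_m(E_{k,a})=\prod_{j=1}^kD_{r_j}([0,a]),\qquad r_j\in\{\lfloor m/k\rfloor,\lceil m/k\rceil\},\quad\sum_j r_j=m,
\end{equation}
with $D_0=1$. This is an instance of a theorem of Rains \cite{Rains}. By Remark \ref{rem:heur} and rotation invariance,
\begin{equation}\label{eq:low}
\PP(G_\ell)\geq\prod_{i=1}^dD_{n_i}(E_{k,a_i})\qquad\text{whenever }\sum_i a_i=1-k\ell .
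\end{equation}
We also use the uniform version \cite[(12)]{DIKZ} of Widom's asymptotics: if $a$ is bounded away from $0$ and $r(1-a)\to\infty$, then
\begin{equation}\label{eq:widom}
\log D_r([0,a])=-r^2\varphi(a)-\tfrac14\log\big(r(1-a)\big)+O(1).
\end{equation}
The letters $c,C$ denote positive constants independent of $n$ and $\ell$.

\subsection{Proof of Theorem \ref{thm:main}(a)}

\begin{lemma}\label{lem:sep}
If $20m^2\delta^2<1$, then with probability at least $(1-20m^2\delta^2)^m$ the points of $\Xi_m$ are at mutual distances at least $\delta$.
\end{lemma}

\begin{proof}
Reveal the points in random order. Given $x_1,\dots,x_j$, the density of the next point is the average of $|p|^2$ over an orthonormal basis of $\{p\in\mathcal P_m: p(x_1)=\dots=p(x_j)=0\}$, see \cite{HKPV}. The $\delta$-neighbourhood $W$ of $\{x_1,\dots,x_j\}$ splits into non-overlapping arcs of length at most $\delta$, each having a zero of $p$ at an endpoint. On each of them $\int|p|^2\leq\frac{\delta^2}2\int|p'|^2$. Hence $\int_W|p|^2\leq\frac{\delta^2}2(2\pi m)^2\leq20m^2\delta^2$, and this bounds the conditional probability that $x_{j+1}\in W$.
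\end{proof}

Fix $\varepsilon\in(0,1)$ and put $\eta=s/n_d$, which tends to $0$. Let $S_0=(0,\ell)$ and $S_i=S_{i-1}-X_i$. The event $G_\ell$ says that $X_d$ avoids $S_{d-1}$, so
\begin{equation}\label{eq:cond}
\PP(G_\ell)=\E\det\big(\Id-T_{n_d}(\1_{S_{d-1}})\big).
\end{equation}

\emph{Upper bound on $\PP(G_\ell)$.} Let $S$ be a fixed set with $0<m|S|\leq\eta$, and first let $x_1,\dots,x_m$ be independent and uniform. Let $Y_j\in[0,1]$ be the proportion of $S-x_j$ covered by the previous translates. Given the past, the mean of $Y_j$ is the measure of their union, which is at most $\eta$. By convexity the conditional mean of $\eta^{-Y_j}$ is at most $2$, so $\PP(\sum Y_j\geq\varepsilon m)\leq(2\eta^\varepsilon)^m$. The union of all the translates has measure $|S|(m-\sum Y_j)$. Hence \eqref{eq:dens} gives
\[ \PP\big(|S-\Xi_m|\leq(1-\varepsilon)m|S|\big)\leq(2e\eta^\varepsilon)^m.\]
For $m\geq\gamma n$ and large $n$ the right side is at most $\eta e^{-n}\leq\eta e^{-s}$.

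Since $n_i|S_{i-1}|\leq\eta$ for $i<d$, we may apply this successively to $X_1,\dots,X_{d-1}$. Outside an event of probability $d\eta e^{-s}$ we get $n_d|S_{d-1}|\geq(1-\varepsilon)^{d-1}s$. The determinant in \eqref{eq:cond} is at most $\exp(-n_d|S_{d-1}|)$, so
\[ \PP(G_\ell)\leq(1+d\eta)\exp\big(-(1-\varepsilon)^{d-1}s\big),\qquad\text{where }\eta=o(s).\]

\emph{Lower bound on $\PP(G_\ell)$.} Let $w\geq\1_{S_{d-1}}$ be the sum of the indicators of the $n_1\cdots n_{d-1}$ arcs forming $S_{d-1}$, and let $T=T_{n_d}(w)$. Then $\tr T=s$. Since $\log(1-x)\geq-x/(1-\varepsilon)$ on $[0,\varepsilon]$, formula \eqref{eq:cond} yields
\[ \PP(G_\ell)\geq\PP(\|T\|\leq\varepsilon)\,e^{-s/(1-\varepsilon)}.\]
It remains to show that $\PP(\|T\|\leq\varepsilon)\geq e^{-o(s)}$.

Let $d\geq3$. The diagonal entries of $T$ equal $\eta$. For $j\neq0$ we have $|\hat w(j)|\leq\ell\prod_{i<d}|\tr U_i^j|$ and $\E|\tr U_i^j|^2=\min(|j|,n_i)$. Therefore
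\[ \E\|T-\eta\,\Id\|_{HS}^2\leq n_d^2\ell^2n_1\cdots n_{d-1}\leq s^2/(\gamma n)^2.\]
This is both $o(1)$ and $o(s)$, so Markov's inequality suffices.

Let $d=2$. Put $u=n\ell\to0$ and $\delta=u^{3/4}/n$. By Lemma \ref{lem:sep}, $X_1$ is $\delta$-separated with probability at least $\exp(-Cnu^{3/2})=e^{-o(s)}$. The large sieve inequality \cite{MV} states that $\sum_y|p(y)|^2\leq(n+\delta^{-1})\int|p|^2$ when $p\in\mathcal P_n$ and $y$ runs over a $\delta$-separated set. Since $\int|p|^2w=\int_0^\ell\sum_{x\in X_1}|p(y-x)|^2\dd y$, on this event
\[ \|T\|\leq\ell(n+\delta^{-1})=u+u^{1/4}\to0.\]
As $\varepsilon$ was arbitrary, (a) follows. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

Put $N=\sum n_i$ and $L=\sum n_i\log(N/n_i)$, so that $L\asymp n$. Take $k=n$ and $a_i=(1-n\ell)n_i/N$ in \eqref{eq:low}. All the $r_j$ in \eqref{eq:rains} are then $0$ or $1$, and
\[ \PP(G_\ell)\geq\prod_i a_i^{n_i}=(1-n\ell)^Ne^{-L}=e^{-L-o(n)}.\]

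For the converse we use the container method of Balogh, Morris and Samotij \cite{BMS} and of Saxton and Thomason \cite{ST}. The model is the estimate of the probability that a sparse random graph has no copy of a given graph \cite[Corollary 1.8]{BMS}. We need two known results.

\emph{Containers} \cite[Theorem 2.2]{BMS}. For all $d$ and $b,\delta>0$ there is $C$ with the following property. Let a $d$-uniform hypergraph have $v$ vertices and $h$ edges, let $p\in(0,1)$, and suppose that for $1\leq j\leq d$ any $j$ vertices lie together in at most $bp^{j-1}h/v$ edges. Then every independent set has a subset $S$ of size at most $Cpv$ such that it is contained in $S\cup f(S)$, where the set $f(S)$ depends only on $S$ and spans fewer than $\delta h$ edges.

\emph{Removal} \cite[Theorem 1.5]{G}. For $d\geq3$ and $\varepsilon>0$ there is $\delta>0$ such that, if $y_1+\dots+y_d=0$ has at most $2\delta q^{d-1}$ solutions with $y_i\in A_i\subset\Z_q$, then all of them can be destroyed by deleting at most $\varepsilon q$ elements from each $A_i$.

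The next lemma replaces the independence of points available in the usual applications.

\begin{lemma}\label{lem:finger}
Given $t<m$ disjoint arcs of length $1/q$ and a Borel set $E$, the probability that $\Xi_m$ meets each of the arcs and lies in $E$ is at most $(m/q)^t\binom mt|E|^{m-t}$.
\end{lemma}

\begin{proof}
There are $m!/(m-t)!$ ways to choose one label for each arc. By the Hadamard--Fischer inequality, the determinant in \eqref{eq:dens} is at most $m^t$ times its minor on the remaining labels. So the probability is at most
\[ \Big(\frac mq\Big)^t\cdot\frac1{(m-t)!}\int_{E^{m-t}}\det[K_m(x_a,x_b)]_{a,b=1}^{m-t}\,\dd x.\]
The second factor is the elementary symmetric polynomial of degree $m-t$ in the eigenvalues of $T_m(\1_E)$. These are nonnegative with mean $|E|$, and Maclaurin's inequality applies.
\end{proof}

Fix a small $\varepsilon>0$ and take $\delta$ from the removal lemma. Choose a prime $q\in(d/\ell,2d/\ell]$ and identify $y\in\Z_q$ with the cell $(y/q,(y+1)/q]$. Consider the hypergraph on $d$ disjoint copies of $\Z_q$ whose edges are the solutions of $y_1+\dots+y_d=0$, with $y_i$ in the $i$-th copy. The cells of an edge sum to a subset of $(0,\ell)$. Hence on $G_\ell$ the cells occupied by $X_1,\dots,X_d$, taken in the respective copies, form an independent set.

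Here $v=dq$, $h=q^{d-1}$, and $j$ vertices lie in at most $\max(q^{d-1-j},1)$ edges. The container theorem applies with $b=d$ and $p=q^{-(d-2)/(d-1)}$. The sets $S$ have size $O(q^{1/(d-1)})$, which is $o(q)$, and is $o(n)$ because $n^{d-1}\ell\to\infty$. Thus there is $\theta=o(1)$ such that every $S$ has $t_i\leq\theta n_i$ elements in the $i$-th copy.

Let $a_iq$ be the number of elements of $S\cup f(S)$ in the $i$-th copy. This set spans at most $\delta q^{d-1}+q^{d-2}\#S\leq2\delta q^{d-1}$ edges, so we may apply the removal lemma. If one of the parts becomes empty, then some $a_i\leq\varepsilon$. Otherwise the Cauchy--Davenport inequality shows that at most $q+d-2$ elements remain in total, so $\sum a_i\leq1+(d+1)\varepsilon$. By the weighted AM-GM inequality, in both cases
\[ \prod_i a_i^{n_i}\leq M:=\max\big\{\varepsilon^{\gamma n},\ (1+(d+1)\varepsilon)^Ne^{-L}\big\}.\]
Now sum Lemma \ref{lem:finger} over $S$. Using $a_i\leq1$ and $\binom qt(m/q)^t\binom mt\leq(m^t/t!)^2$, we get
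\[ \PP(G_\ell)\leq M^{1-\theta}\prod_{i=1}^d\Big(\sum_{t\leq\theta n_i}\frac{n_i^t}{t!}\Big)^2\leq M^{1-\theta}\Big(\frac e\theta\Big)^{2\theta N}=Me^{o(n)}.\]
For small $\varepsilon$ the second term in $M$ is the larger one. Letting $\varepsilon\to0$ proves (b). \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

The main step is to find the sets of largest capacity whose sum has a gap. The following lemma produces a single integer $k$ which serves all the summands at once. By a \emph{gap} of a compact set we mean a component of its complement.

\begin{lemma}\label{lem:cover}
Let $E_1,\dots,E_d\subset\T$ be nonempty compact sets whose sum misses an open arc of length $\ell$. Then there is $k\geq1$ such that
\[ |F_1|+\dots+|F_d|\leq1-k\ell,\]
where $F_i\supset E_i$ is the complement of the $k$ longest gaps of $E_i$ (of all of them, if there are fewer).
\end{lemma}

\begin{proof}
Let $g_i(1)\geq g_i(2)\geq\dots$ be the lengths of the gaps of $E_i$, padded with zeros, and let $\sigma(j)=\sum_ig_i(j)$. We have $\sigma(j)\to0$. Also $\sigma(1)\geq\ell$, because the sum contains a translate of $E_1$. Choose $k$ with $\sigma(k+1)<\ell\leq\sigma(k)$.

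For any $\ell'\in(\sigma(k+1),\ell)$ there are $t_i\in[g_i(k+1),g_i(k)]$ with $\sum t_i=\ell'$. For these,
\[ |E_i+[0,t_i]|=1-\sum_j(g_i(j)-t_i)_+=|F_i|+kt_i.\]
The sum of the sets $E_i+[0,t_i]$ misses an arc of length $\ell-\ell'>0$. Raikov's inequality \cite{Raikov} states that $|A+B|\geq\min(1,|A|+|B|)$ for nonempty compact $A,B\subset\T$. It gives $\sum|F_i|+k\ell'<1$, and we let $\ell'\to\ell$.
\end{proof}

The potential and the energy of a probability measure $\mu$ on $\T$ are
\[ u_\mu(z)=-\int\log|z-\e(x)|\,\dd\mu(x),\qquad \En(\mu)=\int u_\mu\,\dd\mu=\sum_{j\geq1}\frac{|\hat\mu(j)|^2}j.\]
Let $V(F)$ be the least energy of a probability measure on $F$, so that $e^{-V(F)}$ is the capacity of $F$. If $F$ is a finite union of nondegenerate closed arcs, then the potential of the minimizer (the equilibrium measure) is continuous and equals $V(F)$ on $F$. For one arc, $V([0,a])=\varphi(a)$. See \cite{Ran} for these facts.

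The inequality in the next lemma is due to Haliste \cite{H}, who used Dubinin's dissymmetrization (see also \cite[Lemma 4]{DK}). We give a short proof, since we need the case of equality too.

\begin{lemma}\label{lem:hal}
Let $F$ be a union of at most $k$ closed arcs with $|F|=a<1$, and let $\mu$ be a probability measure on $F$. Then $\En(\mu)\geq\varphi(a)/k$. If $a>0$ and equality holds, then $\mu$ is a translate of $\nu_{k,a}$.
\end{lemma}

\begin{proof}
We may assume that $\En(\mu)<\infty$. Then $\mu$ has no atoms, so we may take $F$ to consist of $k'\leq k$ disjoint nondegenerate arcs $[\alpha_j,\beta_j]$. Put
\[ R_F(z)=e^{i\pi a}\prod_{j=1}^{k'}\frac{1-z\e(-\beta_j)}{1-z\e(-\alpha_j)}.\]
Expanding the logarithm shows that in the unit disc $\arg R_F$ is $\pi$ times the Poisson integral of $\1_F$. So $R_F$ maps the disc into the upper half-plane, is negative inside the arcs of $F$, and is positive on $\T\setminus F$. For $A=[0,a]$ the map $R_A$ is M\"obius, and $R_A(0)=R_F(0)$. Hence $B=R_A^{-1}\circ R_F$ is a Blaschke product of degree $k'$ with $B(0)=0$ and $B^{-1}(A)=F$.

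Let $\langle f,g\rangle=\frac1\pi\int\nabla f\cdot\nabla g$, the integral being over the disc. Fourier expansion gives $\langle u_\mu,u_\mu\rangle=\En(\mu)$. It also gives $\langle u_\mu,g\rangle=\int g\,\dd\mu$ for every harmonic $g$ which is continuous on the closed disc and has $g(0)=0$ and $\langle g,g\rangle<\infty$. Take $g=u_{\nu_{1,a}}\circ B$. Then $g=\varphi(a)$ on $F$, and $\langle g,g\rangle=k'\varphi(a)$ because $B$ covers the disc $k'$ times. By the Cauchy--Schwarz inequality,
\[ \varphi(a)^2=\langle u_\mu,g\rangle^2\leq k'\varphi(a)\,\En(\mu).\]

In the case of equality $k'=k$ and $ku_\mu=u_{\nu_{1,a}}\circ B$ in the disc. Both sides are harmonic in the connected open set obtained by removing $F$ and the poles of $B$ from the plane, so they agree there. Near a finite pole of $B$ only the right side would be unbounded. Thus $B(z)=\omega z^k$ with $|\omega|=1$, and $\mu$ is the equilibrium measure of a translate of $E_{k,a}$.
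\end{proof}

\begin{lemma}\label{lem:cap}
If $F$ is a finite union of nondegenerate closed arcs, then $D_m(F)\leq e^{-m^2V(F)}$ for every $m$.
\end{lemma}

\begin{proof}
For real continuous $f$ with $\hat f(0)=0$, the determinants $\det T_m(e^f)$ increase with $m$ to the strong Szeg\H{o} limit $\exp\sum_{j\geq1}j|\hat f(j)|^2$; see \cite{J} or \cite[Chapter 6]{S}. Take $f=2mu_\mu$, with $\mu$ the equilibrium measure of $F$. The sum equals $m^2V(F)$. On the event $\Xi_m\subset F$ we have $\sum_{x\in\Xi_m}f(x)=2m^2V(F)$. Now use Heine's identity and Markov's inequality.
\end{proof}

\emph{Properties of $J$.} Taking $k=\max(1,\lfloor1/(2\ell)\rfloor)$ and equal $a_i$ in \eqref{eq:J} shows that $J(\ell)\leq Cn^2\ell$. Let $k,a_1,\dots,a_d$ be a minimizer. Since $k<1/\ell$, it follows that $\varphi(a_i)\leq C$ for all $i$. Since some $a_i\leq1/2$, we have $J(\ell)\geq cn^2/k$. Therefore
\begin{equation}\label{eq:min}
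J(\ell)\asymp n^2\ell,\qquad c\leq k\ell<1,\qquad c\leq a_i\leq1-c.
\end{equation}
Suppose that $0\leq\ell-\ell'=o(\ell)$. Take a minimizer for $\ell'$ and decrease $a_1$ by $k(\ell-\ell')=o(1)$. This gives an admissible choice for $\ell$, so by \eqref{eq:min}
\begin{equation}\label{eq:lip}
J(\ell)\leq J(\ell')+Cn^2(\ell-\ell').
\end{equation}

\emph{Lower bound on $\PP(G_\ell)$.} Insert a minimizer into \eqref{eq:low}. For $m=n_i$ the numbers $r_j$ in \eqref{eq:rains} are of order $n\ell\to\infty$, and $\sum r_j^2\leq n_i^2/k+k$. By \eqref{eq:widom} and \eqref{eq:min},
\[ H(\ell)\leq J(\ell)+Ck\log(n\ell)\leq J(\ell)+C\ell^{-1}\log(n\ell).\]

\emph{Upper bound on $\PP(G_\ell)$.} Let $q=\lceil4dn^2\ell\rceil$ and $\ell'=\ell-2d/q$, so that $\ell-\ell'\leq1/(n^2\ell)=o(\ell)$. Let $E_i$ be the union of the cells $[y/q,(y+1)/q]$ which meet $X_i$. On $G_\ell$ the sum of the $E_i$ misses an open arc of length $\ell'$. Lemma \ref{lem:cover} provides sets $F_i\supset X_i$, each a union of at most $k\leq2/\ell$ nondegenerate arcs with endpoints in $q^{-1}\Z$. By Lemma \ref{lem:hal} they satisfy
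\[ \sum_i n_i^2V(F_i)\geq\frac1k\sum_i n_i^2\varphi(|F_i|)\geq J(\ell').\]
For any fixed sets with these properties, Lemma \ref{lem:cap} bounds the probability that $X_i\subset F_i$ for all $i$ by $e^{-J(\ell')}$. The number of choices for each $F_i$ is at most
\[ 2\sum_{j\leq4/\ell}\binom qj\leq2\Big(\frac{eq\ell}4\Big)^{4/\ell}\leq\exp\big(C\ell^{-1}\log(n\ell)\big).\]
The union bound and \eqref{eq:lip} give $H(\ell)\geq J(\ell)-C\ell^{-1}\log(n\ell)$. \qed

\subsection{Proof of Theorem \ref{thm:crystal}}

(a) On $[0,1)$ the function $\psi$ is positive and strictly convex, and it tends to infinity at $1$. So $\psi(t)/t$ strictly decreases up to some $\tau\in(0,1)$ and then strictly increases. On $(0,1/(k+1))$ the difference
\[ \frac{\psi((k+1)\ell)}{k+1}-\frac{\psi(k\ell)}k \]
has a positive derivative, is negative near $0$, and tends to infinity at the right endpoint. Let $\lambda_k$ be its only zero. Then $\psi(t)/t$ takes the same value at $k\lambda_k$ and $(k+1)\lambda_k$, whence $\tau/(k+1)<\lambda_k<\tau/k$. Thus $\lambda_k$ strictly decreases to $0$. The signs of the differences show that $k$ is the only minimizer on $(\lambda_k,\lambda_{k-1})$. At $\lambda_k$ the two competing branches have different slopes.

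(b) By a theorem of Hiai and Petz \cite{HP}, the empirical measure of $\Xi_n$ satisfies a large deviation principle with speed $n^2$ and rate function $\En$. The $d$-tuple of empirical measures of the $X_i$ therefore satisfies one with rate function $\sum\En(\mu_i)$. On $G_\ell$ this tuple belongs to the compact set
\[ \mathcal K=\{(\mu_1,\dots,\mu_d):\ (\mu_1*\dots*\mu_d)((0,\ell))=0\}.\]
For a tuple of finite energy in $\mathcal K$ the sum of the supports misses $(0,\ell)$. Lemmas \ref{lem:cover} and \ref{lem:hal} give, for some $k'$,
\[ \sum_i\En(\mu_i)\geq\frac1{k'}\sum_i\varphi(|F_i|)\geq\frac{\psi(k'\ell)}{k'}\geq\frac{\psi(k\ell)}k.\]
Let $\mathcal M\subset\mathcal K$ be the set where equality holds throughout. There $k'=k$, all $|F_i|$ equal $a$, and each $\mu_i$ is a translate of $\nu_{k,a}$. The sum of the supports $A_i$ is then a translate of $E_{k,1-k\ell}$ missing $(0,\ell)$. Hence
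\[ A_1+\dots+A_d=\Gamma,\qquad \mu_1*\dots*\mu_d=\delta_\ell*\nu_{k,a}^{*d}.\]

On the part of $\mathcal K$ outside an open neighbourhood of $\mathcal M$, the infimum of the rate function exceeds $\psi(k\ell)/k$, by compactness and lower semicontinuity. By Theorem \ref{thm:main}(c), $H(\ell)/n^2\to\psi(k\ell)/k$. So conditionally on $G_\ell$ the empirical measures approach $\mathcal M$ in probability. This proves the claim about the empirical measure of $X$.

It remains to exclude outliers. Consider any deterministic sequence of configurations in $G_\ell$ whose empirical measures approach $\mathcal M$. Every subsequence has a further one along which these measures converge to a point of $\mathcal M$, with supports $A_i$, and each $X_i$ converges in the Hausdorff metric to a compact set $Y_i$. Then $Y_i\supset A_i$, and $Y_1+\dots+Y_d$ misses $(0,\ell)$.

For $y\in Y_1$ the set $y+A_2+\dots+A_d$ is $1/k$-periodic and misses $(0,\ell)$, so it lies in $\Gamma=A_1+\dots+A_d$. Multiplication by $k$ turns each $A_i$ into an arc of length $a$, and $da<1$, so this forces $y\in A_1$. Thus $Y_1=A_1$, likewise $Y_i=A_i$ for every $i$, and $X\to\Gamma$. \qed

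\subsection{Proof of Theorem \ref{thm:fixed}}

For disjoint arcs $I_1,\dots,I_k$, the probability that $X_2$ avoids all of them is $\det(\Id-K)$, where $K$ is the operator with kernel $K_n$ on $\bigoplus_j L^2(I_j)$. Let $K_0$ be its block diagonal part. Fischer's inequality gives $\det(\Id-K)\leq\det(\Id-K_0)$.

\emph{Upper bound on $\PP(G_\ell)$.} Choose a maximal $\ell$-separated subset $\{y_1,\dots,y_k\}$ of $X_1$, and attach each remaining point to some $y_j$ within distance $\ell$. By \eqref{eq:dens}, the resulting clusters have given sizes $r_1,\dots,r_k$ with probability at most
\[ C\ell^{m-k}\prod_j\ell^{r_j(r_j-1)}=C\prod_j(t/n)^{r_j^2-1}.\]
The arcs $(0,\ell)-y_j$ are disjoint. By Fischer's inequality and Lemma \ref{lem:cap}, $X_2$ avoids them with probability at most $\cos(\pi\ell/2)^{kn^2}\leq e^{-k\pi^2t^2/8}$. Sum over the finitely many choices of the $r_j$ and use $\log t=o(t^2)$.

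\emph{Lower bound on $\PP(G_\ell)$.} Take minimizing $r_1,\dots,r_k$. By \eqref{eq:dens}, with probability at least $c\prod_jn^{1-r_j^2}$ the set $X_1$ consists of clusters of these sizes, of diameters at most $1/n$ and at mutual distances at least $1/(2m)$. It then suffices that $X_2$ avoid $k$ arcs of length $\ell+1/n$ at mutual distances at least $1/(3m)$. For these arcs \eqref{eq:widom} gives
\[ \log\det(\Id-K_0)\sim-k\pi^2t^2/8.\]
If $k=1$ we are done. If $k\geq2$, comparison with a single cluster shows that $t=O(\sqrt{\log n})$. We check that the arcs then decouple, in the spirit of \cite{FW}.

Nazarov's inequality \cite{N} states that $\int_\T|p|^2\leq e^{Cn|I|}\int_{\T\setminus I}|p|^2$ for $p\in\mathcal P_n$ and $|I|\leq1/2$. Hence $\|(\Id-K_0)^{-1}\|\leq e^{Ct}$. Since $|K_n(x,y)|\leq|\sin\pi(x-y)|^{-1}$, we also have $\|K-K_0\|_{HS}\leq C\ell$. The self-adjoint finite rank operator
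\[ Q=(\Id-K_0)^{-1/2}(K-K_0)(\Id-K_0)^{-1/2}\]
has zero diagonal blocks, so $\tr Q=0$, and $\|Q\|_{HS}\leq Cte^{Ct}/n\to0$. Therefore $\det(\Id-K)/\det(\Id-K_0)=\det(\Id-Q)\to1$. \qed

\section{Concluding remarks}

Theorem \ref{thm:main} leaves out the windows $\ell\asymp n^{1-d}$ and $\ell\asymp1/n$, which coincide for $d=2$. Since $H$ is increasing, the theorem implies that $H(\ell)\asymp n$ there, but we have not found the constants. For $d=2$, replacing $U_2$ by its inverse shows that $\PP(G_\ell)$ is the probability that the spectra of two independent random unitary matrices are at distance at least $\ell/2$. The window then describes two sine processes with a hard-core repulsion between them, and it would be interesting to know whether its free energy has a singularity.

Apart from Theorem \ref{thm:fixed}, we have not treated factors of very different sizes, nor a growing number of factors. Finally, at $\ell=\lambda_k$ the periods $1/k$ and $1/(k+1)$ have the same cost to order $n^2$. Deciding between them requires more precision than the error $O(\log n)$ of Theorem \ref{thm:main}(c).

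\end{document}
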